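\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}(0,1)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\phio}{\phi_{\theta}^{\mathrm{o}}}
\newcommand{\phip}{\phi_{\theta}^{\mathrm{p}}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Exactly Gaussian Pre-Activations: \\ A Short Proof from Euler's Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a layer of finite width turn independent Gaussian pre-activations into a Gaussian one?
The main result of Wolinski and Arbel is that it can, with symmetric Weibull weights of any
shape $\theta>2$ and a suitable activation function, either odd or positive. Their construction
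needs a certain inverse Mellin transform to be a probability density, and they treat this step
by a numerical fit. We give a complete proof in about one page. Euler's formula splits the
Mellin transform into rational factors, and the inequality $2k-1<\theta k$ shows that the
$k$-th factor comes from a coin toss and a uniform variable. The underlying identity in law
is known through the theory of stable distributions, which our proof does not need. We also
show that the activation functions are unique, verify their predicted shape, and shorten the
proofs of two companion results.
\end{abstract}

\section*{Notations and vocabulary}

Throughout, $G\sim\N$, and $U$ is uniform on $(0,1)$. We write $f_Z$ and $F_Z$ for the density
and the distribution function of $Z$, and $\eqd$ for equality in law. The \emph{symmetric
Weibull} law $\mathcal{W}(\theta,1)$ is that of a symmetric variable $W$ with
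$\Prob(|W|>w)=\exp(-w^{\theta})$ for $w\geq0$. For $\theta>2$, we define $\theta'$ by
$1/\theta+1/\theta'=1/2$. We call $s\mapsto\E[Z^s]$ the \emph{Mellin transform} of a positive
variable $Z$. At $s=it$, it is the characteristic function of $\ln Z$.

\section{Introduction}

Consider a network at initialization, with zero biases, whose pre-activations obey:
\begin{align}
Z_i^{l+1}=\frac{1}{\sqrt{n_l}}\sum_{j=1}^{n_l}W_{ij}^l\,\phi(Z_j^l). \label{eqn:layer}
\end{align}
Here $n_l$ is the width of layer $l$, the weights $W_{ij}^l$ are i.i.d., and $\phi$ is the
activation function. We are interested in choices of $\phi$ and of the weight distribution for
which \eqref{eqn:layer} preserves the law $\N$ at every width.

\paragraph{The construction of Wolinski and Arbel.}
The Edge of Chaos analysis \citep{poole,schoenholz} treats pre-activations as Gaussian, on the
strength of the central limit theorem. To dispense with large widths, \citet{wa} take
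$W\sim\mathcal{W}(\theta,1)$ and look for an independent $Y>0$ such that:
\begin{align}
|W|\,Y\eqd|G|. \label{eqn:factor}
\end{align}
They then obtain $\phi$ from the quantile function of $Y$. The difficulty lies in
\eqref{eqn:factor}: the Mellin transform of $Y$ has to be a quotient of Gamma functions, and
such a quotient need not come from a positive measure. They compute the quotient, find its
inversion by Laguerre series unstable, and fit a density with four parameters instead
(their Section~4.3 and Appendices~E and~F). The existence of an exact solution is not proved
there.

\paragraph{Mixtures of exponential distributions.}
A solution of \eqref{eqn:factor} can be extracted from the probability literature. The closest
result we know is Theorem~1(i) of \citet{kz}. With their parameters $r=\mu=1/2$ and
$\alpha=2/\theta$, it gives $Y=\sqrt2\,S^{-1/\theta}\sin(\pi U/2)$, where $S$ is a one-sided
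stable variable of index $2/\theta$, independent of $U$. Their proof combines two quoted
results: the theorem of \citet{gleser} that a gamma law of shape less than one is a mixture
of exponentials, and the representation of Weibull laws through one-sided stable laws.
\citet{salazar} also uses stable laws, for a related factorization of generalized Gaussian
variables. Another route to \eqref{eqn:factor} is Bernstein's theorem on completely monotone
functions. In each case, the positive measure is supplied by an earlier existence theorem.

\paragraph{Product formulas.}
Reading the product formula for $\Gamma$ probabilistically is a classical idea.
\citet{gordon} writes the logarithm of a gamma variable as a series of exponential variables,
and \citet{bs} represent gamma and stable variables by infinite products of beta variables.
General quotients of Gamma functions are studied by \citet{kp}. Our
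identity~\eqref{eqn:key} below is the self-decomposability of the exponential law, familiar
from \citet{gl}.

\paragraph{Contributions.}
We keep the reduction to \eqref{eqn:factor} and the quantile transform of \citet{wa}, and we
replace the step between them. Specifically:
\begin{itemize}
\item we prove their main result exactly, for all $\theta>2$, all widths and both families of
activation functions (Theorem~\ref{thm:main}). The variable $Y$ is built directly from coin
tosses and uniform variables, and positivity comes down to $2k-1<\theta k$;
\item we prove uniqueness, and confirm the behavior near $0$, the tail and the limiting cases
that they predict (Propositions~\ref{prop:unique} and~\ref{prop:shape});
\item we give short proofs of the two propositions proved in their appendices
(Propositions~\ref{prop:zero} and~\ref{prop:fixed}).
\end{itemize}

\paragraph{Summary of the paper.}
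Section~\ref{sec:tools} lists what we assume and what we quote. The whole proof of the main
theorem is in Sections~\ref{sec:reduce} to~\ref{sec:phi}, and nothing that follows is needed
for it. Sections~\ref{sec:shape} and~\ref{sec:companion} contain the additional results.

\section{Assumptions and standard tools} \label{sec:tools}

\paragraph{Independent inputs.}
As in \citet{wa}, the pre-activations entering a layer are assumed to be independent of each
other and of the weights of that layer. We return to this assumption in
Section~\ref{sec:discussion}.

\paragraph{The Gamma function.}
The function $\Gamma$ has no zeros. For $a>0$ and $y\in\R$, Euler's limit formula and the
reflection formula give \citep[Eqs.~5.8.1, 5.4.3, 5.4.4]{nist}:
\begin{gather}
\frac{\Gamma(a+iy)}{\Gamma(a)}
=\lim_{N\to\infty}N^{iy}\prod_{k=1}^{N}\Big(1+\frac{iy}{a+k-1}\Big)^{-1}, \label{eqn:euler}\\
|\Gamma(\tfrac12+iy)|^2=\frac{\pi}{\cosh\pi y},\qquad
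|\Gamma(1+iy)|^2=\frac{\pi y}{\sinh\pi y}. \label{eqn:reflection}
\end{gather}

\paragraph{Characteristic functions.}
We use three textbook facts \citep[Section~26]{billingsley}. A characteristic function
determines its law. If characteristic functions converge pointwise to a continuous function,
then the laws converge weakly to a law with that characteristic function (L\'evy's theorem).
A law with an integrable characteristic function $\psi$ has the density
$x\mapsto\frac{1}{2\pi}\int e^{-itx}\psi(t)\dd t$.

\section{Building exactly Gaussian pre-activations} \label{sec:main}

\paragraph{Summary.}
The following statement is the exact form of the main result of \citet{wa}, which is announced
at the start of their Section~4.

\begin{theorem}\label{thm:main}
Let $\theta\in(2,\infty)$. There exist continuous, strictly increasing bijections
$\phio:\R\to\R$ and $\phip:\R\to(0,\infty)$, with $\phio$ odd, such that the following holds
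for $\phi\in\{\phio,\phip\}$ and every $n\geq1$. If $X_1,\dots,X_n\sim\N$ and
$W_1,\dots,W_n\sim\mathcal{W}(\theta,1)$ are all independent, then:
\begin{align}
\frac{1}{\sqrt n}\sum_{j=1}^nW_j\,\phi(X_j)\sim\N. \label{eqn:main}
\end{align}
\end{theorem}

We proceed in three steps:
\begin{enumerate}
\item reduce \eqref{eqn:main} to \eqref{eqn:factor} (Section~\ref{sec:reduce});
\item construct $Y$ (Section~\ref{sec:Y});
\item read off $\phio$ and $\phip$ from $F_Y$ (Section~\ref{sec:phi}).
\end{enumerate}

\subsection{Reducing the problem} \label{sec:reduce}

Suppose that $|\phi(G)|\eqd Y$, where $Y$ solves \eqref{eqn:factor}. Then each $W_j\phi(X_j)$
is symmetric, and its modulus has the law of $|G|$. These products are therefore independent
$\N$ variables, and \eqref{eqn:main} follows.

\subsection{Constructing the distribution of $Y$} \label{sec:Y}

\begin{proposition}\label{prop:Y}
For $\theta>2$, Equation~\eqref{eqn:factor} has a solution $Y>0$ such that $F_Y$ is a
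continuous, strictly increasing bijection from $[0,\infty)$ onto $[0,1)$.
\end{proposition}

\begin{proof}
\emph{Existence.} The variables $G^2/2$ and $|W|^\theta$ have gamma laws of shapes $1/2$ and
$1$. So, for $\operatorname{Re}s>-1$:
\begin{align}
m(s):=\frac{\E|G|^s}{\E|W|^s}
=\frac{2^{s/2}\,\Gamma(\frac12+\frac s2)}{\Gamma(\frac12)\,\Gamma(1+\frac s\theta)}.
\label{eqn:m}
\end{align}
Let $t\in\R$. Applying \eqref{eqn:euler} to the numerator and to the denominator yields:
\begin{align*}
m(it)=\lim_{N\to\infty}\big(\sqrt2\,N^{1/\theta'}\big)^{it}
\prod_{k=1}^N\frac{1+it/(\theta k)}{1+it/(2k-1)}.
\end{align*}
The number $p_k:=(2k-1)/(\theta k)$ lies in $(0,1)$. Take independent variables
$V_1,V_2,\dots$, where $V_k$ equals $1$ with probability $p_k$, and is otherwise a copy of
$U^{1/(2k-1)}$. Then:
\begin{align}
\E[V_k^{it}]=p_k+\frac{1-p_k}{1+it/(2k-1)}=\frac{1+it/(\theta k)}{1+it/(2k-1)}.
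\label{eqn:key}
\end{align}
Hence $Y_N:=\sqrt2\,N^{1/\theta'}V_1\cdots V_N$ satisfies $\E[Y_N^{it}]\to m(it)$. The limit is
continuous in $t$, so L\'evy's theorem, applied to $\ln Y_N$, provides $Y>0$ with
$\E[Y^{it}]=m(it)$. If $Y$ is taken independent of $W$, then $\E[(|W|Y)^{it}]=\E|G|^{it}$ for
all $t$, which is \eqref{eqn:factor}.

\emph{Regularity.} By \eqref{eqn:reflection}:
\begin{align}
|m(it)|^2=\frac{\sinh(\pi t/\theta)}{(\pi t/\theta)\cosh(\pi t/2)}\leq2e^{-\pi|t|/\theta'}.
\label{eqn:decay}
\end{align}
So $\ln Y$ has the density $x\mapsto\frac{1}{2\pi}\int e^{-itx}m(it)\dd t$, and this integral
is holomorphic in the strip $|\operatorname{Im}x|<\pi/(2\theta')$. It is not identically zero,
so it vanishes on no interval. Thus $F_{\ln Y}$ is continuous and strictly increasing on $\R$,
which is the claim about $F_Y$.
\end{proof}

\subsection{Constructing the activation functions} \label{sec:phi}

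By Proposition~\ref{prop:Y}, we may define:
\begin{align}
\phip(x):=F_Y^{-1}\big(F_G(x)\big),\qquad
\phio(x):=\operatorname{sgn}(x)\,F_Y^{-1}\big(F_{|G|}(|x|)\big). \label{eqn:phi}
\end{align}
These are continuous, strictly increasing bijections onto $(0,\infty)$ and $\R$ respectively,
and $\phio$ is odd. Both $F_G(G)$ and $F_{|G|}(|G|)$ are uniform on $(0,1)$, so
$|\phi(G)|\eqd Y$ in both cases. By Section~\ref{sec:reduce}, Theorem~\ref{thm:main} is
proved. \qed

\begin{remark}
To include an independent bias $B\sim\mathcal{N}(0,\sigma_b^2)$ with $\sigma_b<1$, multiply
the weights by $\sqrt{1-\sigma_b^2}$.
\end{remark}

\subsection{Uniqueness, shape and limiting cases} \label{sec:shape}

The next proposition shows that \eqref{eqn:phi} gives the very functions that \citet{wa}
approximate.

\begin{proposition}[Uniqueness]\label{prop:unique}
Let $\theta>0$, and let a measurable $\phi$ satisfy \eqref{eqn:main} for some $n$. Then
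$\theta\geq2$. If $\theta>2$, then $|\phi(G)|\eqd Y$. If moreover $\phi$ is strictly
increasing and odd (resp.\ positive), then $\phi=\phio$ (resp.\ $\phi=\phip$).
\end{proposition}

\begin{proof}
The characteristic function $\psi$ of $W_1\phi(X_1)$ is real and continuous, with $\psi(0)=1$
and $\psi(t/\sqrt n)^n=e^{-t^2/2}$. So $W_1\phi(X_1)\sim\N$. It follows that $\phi(G)\neq0$
almost surely and that $\E|\phi(G)|^{it}=m(it)$. This is impossible for $\theta<2$, because
the equality in \eqref{eqn:decay} then makes $|m(it)|$ unbounded. For $\theta>2$, it gives
$|\phi(G)|\eqd Y$. (\citealp{salazar}, argues likewise for generalized Gaussian laws.)
Finally, a strictly increasing $\phi$ satisfies $F_Y(\phi(x))=F_G(x)$ if it is positive, and
$F_Y(\phi(x))=F_{|G|}(x)$ for $x\geq0$ if it is odd.
\end{proof}

The properties anticipated in \citet[Sections~4.2 and~4.5]{wa} can also be read from $m$.

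\begin{proposition}[Shape]\label{prop:shape}
Let $\theta>2$.
\begin{enumerate}
\item There exist $c,C>0$ such that
$e^{-Cy^{\theta'}}\leq\Prob(Y>y)\leq e^{-cy^{\theta'}}$ for all large $y$.
\item The density $f_Y$ is continuous and positive on $[0,\infty)$, with
$f_Y(0)=\sqrt{2/\pi}\,/\,\Gamma(1-1/\theta)$. Hence $\phio$ and $\phip$ are $\mathcal{C}^1$
with positive derivatives, and $(\phio)'(0)=\Gamma(1-1/\theta)$.
\item For every $x\in\R$:
\begin{align*}
\text{as }\theta\to\infty:&\quad\phio(x)\to x,
&&\phip(x)\to F_{|G|}^{-1}(F_G(x));\\
\text{as }\theta\to2^+:&\quad\phio(x)\to\sqrt2\sin\big(\pi(F_G(x)-\tfrac12)\big),
&&\phip(x)\to\sqrt2\sin\big(\tfrac\pi2F_G(x)\big).
\end{align*}
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:shape}.

\section{Two companion results} \label{sec:companion}

We now reprove Propositions~4 and~2 of \citet{wa}. They are independent of
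Theorem~\ref{thm:main}.

\subsection{Why should the density of the weights vanish at $0$?}

\begin{proposition}\label{prop:zero}
Let $A$ and $B$ be independent non-negative variables with densities, where $f_B$ is
continuous at $0$ and $f_B(0)>0$. Let $I:=\int_0^\infty f_A(t)\,t^{-1}\dd t$. If $I=\infty$,
then $f_{AB}(z)\to\infty$ as $z\to0^+$. If $I<\infty$ and $f_B$ is bounded, then
$f_{AB}(z)\to f_{AB}(0)=f_B(0)\,I$.
\end{proposition}

\begin{proof}
Conditioning on $A$ gives $f_{AB}(z)=\int_0^\infty f_B(z/t)\,f_A(t)\,t^{-1}\dd t$. Apply
Fatou's lemma in the first case, and dominated convergence in the second.
\end{proof}

\subsection{Infinitely many stable variances}

For $\delta\in(0,1]$ and $\omega>0$, \citet{wa} introduce the increasing function
$\varphi_{\delta,\omega}(x):=x\exp(\frac\delta\omega\sin(\omega\ln|x|))$, extended by $0$ at
$0$. Its variance map is
$\mathcal{V}(v):=\sigma_w^2\,\E[\varphi_{\delta,\omega}(\sqrt v\,G)^2]+\sigma_b^2$. A fixed
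point is \emph{stable} if it attracts all the orbits starting close enough to it. We keep
their use of periodicity, and we replace their Laplace inversion lemma by one Fourier
coefficient.

\begin{proposition}\label{prop:fixed}
For all $\delta\in(0,1]$ and $\omega>0$, there exists $\sigma_w>0$ such that, with
$\sigma_b=0$, the map $\mathcal{V}$ has a strictly increasing sequence
$(v_k^*)_{k\in\mathbb{Z}}$ of positive stable fixed points.
\end{proposition}

\begin{proof}
Let $g(u):=\exp(\frac{2\delta}{\omega}\sin u)$ and $h(r):=\E[G^2g(r+\omega\ln|G|)]$, so that
$\mathcal{V}(v)=\sigma_w^2\,v\,h(\frac\omega2\ln v)$. Like $g$, the function $h$ is positive,
$2\pi$-periodic and $\mathcal{C}^1$, with $|h'|\leq\frac{2\delta}{\omega}h$. By Fubini's
theorem:
\begin{align*}
\int_0^{2\pi}h(r)e^{-ir}\dd r=\E|G|^{2+i\omega}\int_0^{2\pi}g(u)e^{-iu}\dd u.
\end{align*}
The first factor is nonzero because $\Gamma$ has no zeros. The second has imaginary part
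$-\int_0^{2\pi}(g(u)-1)\sin u\dd u<0$. So $h$ is not constant and, being periodic, has a point
$r_0$ with $h'(r_0)<0$. Set $\sigma_w^2:=1/h(r_0)$ and $v_k^*:=\exp(2(r_0+2\pi k)/\omega)$.
Then:
\begin{align*}
\mathcal{V}(v_k^*)=v_k^*,\qquad
\mathcal{V}'(v_k^*)=1+\frac{\omega\,h'(r_0)}{2\,h(r_0)}\in[1-\delta,1).
\end{align*}
Hence $\mathcal{V}$ is a contraction near each $v_k^*$.
\end{proof}

\section{Discussion} \label{sec:discussion}

\paragraph{What makes the proof simple?}
The Mellin transform of $|G|$ has poles at $-1,-3,-5,\dots$, and that of $|W|$ has poles at
$-\theta,-2\theta,-3\theta,\dots$ We pair them in order. In each pair the Gaussian pole is the
closer to $0$, and this is exactly what makes $p_k$ a probability. So the sign of an inverse
transform never has to be examined. The derivation of \citet{kz} is also brief once its two
mixture theorems and the one-sided stable laws are granted. Here the one-line
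identity~\eqref{eqn:key} takes their place.

\paragraph{What does the theorem say about depth?}
By induction, $\N$ is preserved through any number of layers of any widths, in the model where
the inputs of each layer are taken to be independent. This is the model of \citet{wa}, who
point out that it is an idealization. Indeed, two neurons with independent weights that share
the inputs $X_1,\dots,X_n$ have outputs $Z_1,Z_2$ such that, by conditioning on the inputs:
\begin{align*}
\operatorname{Cov}(Z_1^2,Z_2^2)=\frac1n\,(\E W^2)^2\operatorname{Var}(\phi(G)^2)>0.
\end{align*}
Each output is exactly Gaussian, but the two are dependent. We make no claim about the next
layer without the independence assumption.

\appendix

\section{Proof of Proposition~\ref{prop:shape}} \label{app:shape}

\paragraph{Tail.}
By \eqref{eqn:factor}, $\E[Y^q]=m(q)$ for all $q>0$. Stirling's formula gives $0<a\leq b$ such
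that $a\,q^{1/\theta'}\leq m(q)^{1/q}\leq b\,q^{1/\theta'}$ for all real $q\geq1$. The Markov
and Paley--Zygmund inequalities, applied to $Y^q$, yield:
\begin{align*}
\Prob\big(Y>e\,b\,q^{1/\theta'}\big)\leq e^{-q},\qquad
\Prob\big(Y>\tfrac a2\,q^{1/\theta'}\big)\geq\Prob\big(Y^q>\tfrac12m(q)\big)
\geq\frac{m(q)^2}{4\,m(2q)}\geq\frac14\Big(\frac{a}{2^{1/\theta'}b}\Big)^{2q}.
\end{align*}
In each inequality, choose $q$ so that the threshold on $Y$ equals $y$. This proves Point~1.

\paragraph{Density at $0$.}
The inversion formula for $\ln Y$ reads
$f_Y(y)=\frac{1}{2\pi i}\int_{\operatorname{Re}s=0}m(s)\,y^{-s-1}\dd s$, and this is continuous
for $y>0$. Formula~\eqref{eqn:m} extends $m$ meromorphically. In the strip
$-2\leq\operatorname{Re}s\leq0$, its only pole is a simple one at $s=-1$, with residue
$\sqrt{2/\pi}\,/\,\Gamma(1-1/\theta)$. Moreover,
$|\Gamma(u+iv)|\sim\sqrt{2\pi}\,|v|^{u-1/2}e^{-\pi|v|/2}$ as $|v|\to\infty$, uniformly for
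bounded $u$ \citep[Eq.~5.11.9]{nist}. So $m$ decays exponentially in this strip. Moving the
line of integration to $\operatorname{Re}s=-2$ gives:
\begin{align*}
f_Y(y)=\frac{\sqrt{2/\pi}}{\Gamma(1-1/\theta)}+O(y).
\end{align*}

\paragraph{Positivity of the density.}
Repeat the existence argument of Proposition~\ref{prop:Y} without the factor $V_1$. The limit
$m(it)(1+it)/(1+it/\theta)$ is still continuous, so $Y\eqd V_1Y'$ for some $Y'>0$ independent
of $V_1$. By Point~1, $Y$ is unbounded, and so is $Y'$ because $V_1\leq1$. With probability
$1-1/\theta$, the variable $V_1$ is uniform on $(0,1)$. Therefore, for almost every $y>0$:
\begin{align*}
f_Y(y)\geq\Big(1-\frac1\theta\Big)\,\E\Big[\frac{\mathbf{1}_{Y'>y}}{Y'}\Big].
\end{align*}
The right-hand side is positive and non-increasing, and $f_Y$ is continuous. So $f_Y>0$
everywhere. Differentiating \eqref{eqn:phi} completes the proof of Point~2.

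\paragraph{Limiting cases.}
As $\theta\to\infty$, we have $m(it)\to\E|G|^{it}$. As $\theta\to2^+$, the beta integral shows
that:
\begin{align*}
m(it)\to\frac{2^{it/2}\,\Gamma(\frac12+\frac{it}{2})}{\sqrt\pi\,\Gamma(1+\frac{it}{2})}
=\E\Big[\big(\sqrt2\sin(\pi U/2)\big)^{it}\Big].
\end{align*}
By L\'evy's theorem, $Y$ converges in law to $|G|$ and to $\sqrt2\sin(\pi U/2)$ respectively.
The quantile functions of these limits, $F_{|G|}^{-1}$ and $u\mapsto\sqrt2\sin(\pi u/2)$, are
continuous on $(0,1)$. So $F_Y^{-1}$ converges to them pointwise, and Point~3 follows from
\eqref{eqn:phi}. \qed

\end{document}
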